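# Guaranteed Evader Detection in Disks of Any Size using Climbing Pincer Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that smart evaders of speed at most $V_T$ spread from a disk on flat, open ground, and that $n$ drones taking off from its center must detect them all. Each drone carries a downward camera whose field of view is a cone of half-angle $\alpha$, so climbing widens its footprint. We assume that neither a flight ceiling nor image resolution limits the altitude. The critical speed $V_c$ then does not depend on the radius of the disk. We prove that $V_c=V_T\cos\alpha$ whenever the total aperture $2n\alpha$ is at least $\pi$. A single pincer movement, flown more slowly than the evaders run, then detects all of them, and further drones cannot lower the critical speed. For every $n$ and $\alpha$ we prove that $V_c/V_T$ is within $7/3$ of $\sqrt{\pi/(2n\tan\alpha)}$. The threshold $\pi$ is shown to be sharp for $n\le2$, and for every $n$ among protocols that use the evaders' speed limit only to locate their outer wavefront.

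## I. Introduction

**Motivation.** Francos and Bruckstein [1] study sweepers with fan-shaped sensors of half-angle $\alpha$ and length $2r$, which must detect every smart evader leaving a disk of radius $R_0$. They present the fan as a model of a pinhole camera, and they allow the sweepers to be drones at different heights. Their benchmark speed,

$$V_{LB}=\frac{\pi R_0V_T}{nr},$$

grows without bound with $R_0$.

An airborne pinhole camera, however, has a fixed angle and no fixed length. The size of its footprint is set by the altitude, which the drone controls. We therefore ask: *what is the critical speed when sweepers may divide their speed between sweeping and climbing?*

**Climbing in practical robotic applications.** The model suits targets that remain detectable from high altitude. At any fixed speed that they allow, our protocols reach an altitude proportional to $R_0$. Under a ceiling they apply up to a proportional radius. The lower bounds hold with or without a ceiling.

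**Overview of related research.** Guaranteed search for a moving target goes back to Koopman [3]. Spiral patterns for disk sensors appear in [4]. Pincer sweeps, and the derivation of $V_{LB}$ by balancing swept area against isoperimetric growth, appear in [2]. Recent results on corridor patrols [5] and on two-pursuer detection games [6] also concern sensing disks of fixed size. A critical speed independent of the initial radius is familiar from fire confinement [7], where the barriers are permanent.

Cameras at variable altitude have been studied for stationary targets, both in tour planning [8] and in online coverage of a line [9]. In particular, [9] contains the fact that a drone must fly a distance $m\cos\alpha$ to see a point at ground distance $m$. Our simplest lower bound rests on that fact.

**Contributions.** For unlimited altitude and detection range we prove the following.

- If $2n\alpha\ge\pi$, the critical speed over all protocols is exactly $V_T\cos\alpha$ (Theorems 1 and 3). At relative excess speed $\varepsilon\to0$, the optimal search time is $(R_0/V_T)\exp\Theta(\varepsilon^{-1/2})$ (Corollary 1).
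- For all $n$ and $\alpha$, $\big|V_c/V_T-\sqrt{\pi/(2n\tan\alpha)}\big|\le 7/3$ (Theorems 2 and 4). This is asymptotically sharp as $n\alpha\to0$.
- Against evaders known only to stay inside the wavefront, the critical speed is exactly $V_T\cos\alpha/\sin\min(n\alpha,\pi/2)$ (Theorem 5).
- For $n\le2$, $V_c=V_T\cos\alpha$ holds only if $2n\alpha\ge\pi$ (Theorem 6). We do not prove this converse for $n\ge3$.

**Paper Organization.** Section II formulates the problem and Section III gives lower bounds. Section IV develops the protocols. Section V examines the aperture threshold, and Section VI concludes.

## II. Climbing Search Problem Formulation

Choose units with $V_T=1$, and let $v=V_s/V_T$ be the sweepers' maximal speed. Set the clock so that the search begins at $t=R_0$. An *evader* is a 1-Lipschitz planar path $x(t)$ with $|x(R_0)|\le R_0$. Every evader therefore satisfies $|x(t)|\le t$, and we call the circle $|x|=t$ the *wavefront*.

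Sweeper $i$ follows a $v$-Lipschitz path $P_i(t)=(p_i(t),z_i(t))$ in $\mathbb R^2\times[0,\infty)$, with $P_i(t)=0$ for $0\le t\le R_0$. Sweepers are points, and collisions are ignored. For a fixed $0<\alpha<\pi/2$, the *footprint* $D_i(t)$ is the closed disk with center $p_i(t)$ and radius $\rho_i(t)=z_i(t)\tan\alpha$.

A protocol *succeeds by time $T$* if every evader lies in some footprint at some time in $[R_0,T]$. The critical ratio $v_c=V_c/V_T$ is the infimum of the values of $v$ for which some protocol succeeds in finite time. Scaling space and time together preserves the model, so $v_c$ depends only on $n$ and $\alpha$.

We write $e_\theta=(\cos\theta,\sin\theta)$ and

$$\beta=\min\left(n\alpha,\frac\pi2\right),\qquad v_0=\frac{\cos\alpha}{\sin\beta},\qquad L=\sqrt{\frac{\pi}{2n\tan\alpha}} .$$

**Comparison to related research.** The protocols of [1], [2] confine the evaders and shrink their region in every cycle. Ours let the region grow, and shrink it only relative to the wavefront. The idea of starting two sensors together and moving them in opposite directions is taken from those papers. The number of sweepers here may be odd.

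## III. Lower Bounds on the Speed of Climbing Sweepers

### A. The Wavefront Bound

The *lag* of a point $x$ at time $t$ in direction $\theta$ is $t-x\cdot e_\theta$. It stays constant for an evader running at full speed with heading $\theta$. A direction is *$d$-exposed during $[s,T]$* if, at some time in that interval, a footprint contains a point of lag at most $d$ in that direction. Put

$$N_\theta=(\cos\alpha\,e_\theta,\ \sin\alpha),\qquad C=4\pi/\cos\alpha .$$

**Lemma 1.** *Let $v=(1+\varepsilon)\cos\alpha$, and let $\varepsilon,d\ge0$.*

*(a) If $D_i(t)$ contains a point of lag at most $d$ in direction $\theta$, then for $0<s\le t$,*

$$\left|\frac{P_i(s)}{vs}-N_\theta\right|\le\sqrt{\frac{2(d+\varepsilon t)}{s}} .$$

*(b) For $T>s>0$, the directions that are $d$-exposed during $[s,T]$ have measure at most*

$$nC\left(4\sqrt{d/s}+\sqrt\varepsilon\,\lceil\log_2(T/s)\rceil\right).$$

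*Proof.* In (a) we have $P_i(t)\cdot N_\theta=\cos\alpha\,(p_i(t)\cdot e_\theta+\rho_i(t))\ge(t-d)\cos\alpha$. Hence

$$\int_0^t\left|\frac{\dot P_i}{v}-N_\theta\right|^2\le 2t-\frac{2(t-d)}{1+\varepsilon}\le2(d+\varepsilon t).$$

The Cauchy–Schwarz inequality on $[0,s]$ gives (a).

If sweeper $i$ exposes $\theta$ during $[s,2s]$, then by (a) the vector $e_\theta$ lies within $2\sqrt{d/s+\varepsilon}/\cos\alpha$ of the point $p_i(s)/(vs\cos\alpha)$. An arc of the unit circle inside a disk is no longer than the disk's perimeter. These directions thus have measure at most $C(\sqrt{d/s}+\sqrt\varepsilon)$. Summing over the sweepers and over the intervals $[2^js,2^{j+1}s]$ gives (b). ∎

**Theorem 1.** *No protocol succeeds if $v\le\cos\alpha$. If $v=(1+\varepsilon)\cos\alpha$ with $\varepsilon>0$, success by time $T$ requires*

$$\log_2\frac{T}{R_0}\ge\frac{\cos\alpha}{2n\sqrt\varepsilon}-1 .$$

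*Proof.* The evaders $x(t)=te_\theta$ must all be detected, so every direction is $0$-exposed during $[R_0,T]$. Lemma 1(b) gives $2\pi\le nC\sqrt\varepsilon\lceil\log_2(T/R_0)\rceil$. This proves the time bound and excludes $\varepsilon=0$, and with it all smaller speeds. ∎

### B. The Area Bound

We now extend the area balance of [2] by a term that accounts for altitude.

**Theorem 2.** *For all $n$ and $\alpha$, $v_c\ge L-\pi/\sqrt2$.*

*Proof.* Suppose that a protocol with $0<v\le L-\pi/\sqrt2$ succeeds by time $T$. Replacing each $z_i$ by its running maximum enlarges the footprints and does not increase the speed. We may therefore assume that no sweeper descends.

Let $U(t)$ consist of the footprints at time $t$ together with the positions of all evaders still undetected. This set is $\sigma$-compact, since the evaders that keep a distance at least $1/m$ from the footprints form a compact family. Define

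$$\pi R(t)^2=\operatorname{area}U(t),\qquad Y(t)=q\,\|z(t)\|,\qquad q=\sqrt{\tan\alpha/\pi},$$

where $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$. Initially $R-Y=R_0$.

Consider a step from $t$ to $t+h$, and let primes denote values at $t+h$. Let $\ell_i$ be the length of sweeper $i$'s ground track during the step, and let $S_i$ be the closed $(\rho_i'+h)$-neighborhood of this track. Every point within $h$ of $U(t)$ lies in $U(t+h)$ or in some $S_i$. Indeed, an undetected evader heading straight to that point either arrives or is detected within $h$ of it, and points within $h$ of $D_i(t)$ lie in $S_i$.

The $r$-neighborhood of a planar curve of length $\ell$ has area at most $2r\ell+\pi r^2$. So $S_i\setminus D_i(t+h)$ has area at most $2\rho_i'(\ell_i+\pi h)+O(h^2)$. By the Brunn–Minkowski inequality, the $h$-neighborhood of $U(t)$ has area at least $\pi(R+h)^2$. Applying Cauchy–Schwarz to the sum over $i$ yields

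$$R'^2\ge(R+h)^2-2Y'a-O(h^2),\qquad a=q\left(\|\ell\|+\pi\sqrt n\,h\right).\tag{1}$$

Since $\ell_i^2+(z_i'-z_i)^2\le v^2h^2$, we have $\|\ell\|+\|z'-z\|\le\sqrt{2n}\,vh$. Also $q\sqrt{2n}=1/L$. Therefore

$$a+Y'-Y\le\frac{v+\pi/\sqrt2}{L}\,h\le h.\tag{2}$$

Suppose $R-Y\ge R_0/2$. Then (2) gives $Y'\le R+h$ and $a\le h$, so (1) gives $R'^2\ge(R+h-a)^2-O(h^2)$. Using (2) again,

$$R'-Y'\ge R-Y-O(h^2),$$

with a constant independent of the step. For small $h$, induction over the $O(1/h)$ steps gives $R(T)-Y(T)\ge R_0/2$.

At time $T$, however, $U$ consists of the footprints alone, so $R^2\le\pi\tan\alpha\,Y^2$. The inequality $L>\pi/\sqrt2$ implies $\pi\tan\alpha<1$. Hence $R(T)\le Y(T)$, a contradiction. ∎

## IV. Pincer and Spiral Sweep Strategies for Climbing Sweepers

### A. The Critical Speed

Place a sweeper at distance $v_0t$ from the origin, tilted by an angle $\gamma$ from the vertical. Its footprint meets the line through the origin beneath it in the interval

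$$\frac{t}{\sin\beta}\,\big[\sin(\gamma-\alpha),\ \sin(\gamma+\alpha)\big].\tag{3}$$

Sweepers whose tilts differ by $2\alpha$ therefore have adjacent footprints, and their apertures add. We use this to build two unbroken arms from the center to the wavefront.

**Theorem 3.** *If $v>v_0$, a climbing pincer protocol succeeds by time*

$$T=\frac{R_0v}{v-v_0}\exp\left(\frac{\pi v_0\sin(\beta-\alpha)}{\sqrt{v^2-v_0^2}}\right).\tag{4}$$

*Consequently $v_c\le v_0$, and $V_c=V_T\cos\alpha$ whenever $2n\alpha\ge\pi$.*

*Proof.* Put $t_1=R_0v/(v-v_0)$. A sweeper flying straight at full speed is at distance $v_0t_1$ from the origin at time $t_1$. If $n=1$, then $v_0=\cot\alpha$, and a vertical climb covers the entire disk $|x|\le t_1$. Assume now that $n\ge2$.

Choose equally spaced angles $\gamma_1,\dots,\gamma_n$ from $-(\beta-\alpha)$ to $\beta-\alpha$. Their spacing is at most $2\alpha$. Hence the intervals $[\gamma_j-\alpha,\gamma_j+\alpha]$ with $\gamma_j\ge0$ cover $[0,\beta]$, and those with $\gamma_j\le0$ cover $[-\beta,0]$. After a straight take-off, sweeper $j$ follows

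$$P_j(t)=v_0t\left(\sin|\gamma_j|\;e_{\pm\psi(t)},\ \cos\gamma_j\right),\qquad \psi(t)=\omega\ln\frac t{t_1},\qquad t\ge t_1,$$

where the sign is that of $\gamma_j$ and

$$\omega=\frac{\sqrt{v^2-v_0^2}}{v_0\sin(\beta-\alpha)} .$$

Its speed is $v_0\sqrt{1+\omega^2\sin^2\gamma_j}\le v$.

By (3), the footprints cover the two closed radii of the disk $|x|\le t$ at azimuths $\pm\psi(t)$. These radii coincide at time $t_1$. An undetected evader touches neither of them, so its polar angle is continuous and stays in $(\psi,2\pi-\psi)$. This interval becomes empty when $\psi=\pi$, which happens at the time (4).

If $2n\alpha\ge\pi$, then $v_0=\cos\alpha$, and Theorem 1 gives the matching lower bound. ∎

No separate end-game is needed. For even $n$ the proof uses only the radial diameter of each footprint, so a flat fan of half-angle $\alpha$ held in a vertical plane also suffices.

### B. Analytical Sweep Time Analysis

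**Corollary 1.** *Fix $n$ and $\alpha$ with $2n\alpha\ge\pi$, and let $T_{\rm opt}$ be the infimum of the completion times at speed $v=(1+\varepsilon)\cos\alpha$. Then, as $\varepsilon\to0$,*

$$\frac{\ln2\,\cos\alpha}{2n}-o(1)\ \le\ \sqrt\varepsilon\,\ln\frac{T_{\rm opt}}{R_0}\ \le\ \frac{\pi\cos\alpha}{\sqrt2}+o(1).$$

*Proof.* The lower bound is Theorem 1. The upper bound is (4) with $\beta=\pi/2$. ∎

### C. The Critical Speed for Narrow Cameras

When $n\alpha$ is small, unbroken arms require a speed of about $1/(n\alpha)$. A climbing spiral does much better. Its critical moment comes when the evader region has half the radius of the wavefront, and it spends about equal speed on climbing and on circling.

**Theorem 4.** *For all $n$ and $\alpha$, $v_c\le L+7/3$. Together with Theorem 2, this gives $|v_c-L|\le7/3$.*

*Proof.* If $n\alpha\le\pi/2$, then $\sin n\alpha\ge(2n/\pi)\sin\alpha$, so $v_0\le L^2$. Otherwise $v_0\le1$. Theorem 3 therefore settles the case $L\le2$. Assume $L\ge2$, let $v=L+7/3$, and put

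$$w=\frac L{\sqrt2},\qquad k=w\tan\alpha=\frac{\pi}{4nw}<0.56,\qquad u=w+\frac73 .$$

*The trajectories.* Fix a small $\kappa\in(0,1)$, and let $c(t)=1+k-\kappa\ln(t/t_1)$ from a time $t_1$ until $c=0$. The sweepers fly at altitude $wt$ and at ground distance $ct$ from the center. They are equally spaced in azimuth and circle in the same direction with tangential speed $u$. Their radial speed is $c-\kappa$, so their squared speed is at most

$$(1+k)^2+u^2+w^2=v^2+(1+k)^2-\tfrac{14}{3}(L-w)<v^2 .$$

For the same reason, they can reach their starting positions if $t_1$ is large enough.

We show that an undetected evader never reaches the circle $|x|=(c+k)t$ while $c>0$. This suffices, because when $c=0$ each footprint is the disk $|x|\le kt$.

*A crossing must be quick.* Let $m(c)=\max(c-k,c/2)$. At time $t_1$ we have $m(c)=1$, so every evader satisfies $|x|\le m(c)t$. Suppose that an undetected evader first reaches $|x|=(c+k)t$ at time $t_b$, and let $t_a$ be the last earlier time at which $|x|=m(c)t$. Write $\sigma=\ln(t_b/t_a)$ and $c_a=c(t_a)$.

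During $[t_a,t_b]$ the evader lies in an annulus that each footprint spans radially. Per unit of $\ln t$, its polar angle changes by at most $2/c$, while the sweepers turn by $u/c$. The sweepers cannot gain an angle of $2\pi/n=8kw$ on it without detecting it. Hence

$$\sigma\le\Lambda'kc_a,\qquad \Lambda'=\frac{8w}{w+1/3}.\tag{5}$$

*A crossing cannot be that quick.* Put $A=1-m(c_a)\ge0$ and $B=1-c_a-k$, so that $A-B\ge k$. Since $t-|x(t)|$ never decreases, $A\le(B+\kappa\sigma)e^\sigma$. Using $\tanh(\sigma/2)\le\sigma/2$ and then (5), we obtain

$$2(A-B)\le\Lambda'kc_a(A+B)+O(\kappa).\tag{6}$$

The error is uniform over evaders, since $c_a$ and $\sigma$ are bounded.

Let $\Lambda=8$ if $k\le1/5$, and $\Lambda=7.4$ otherwise. In the second case $w<4$, so $\Lambda'<\Lambda$ in both cases. We claim that

$$2(A-B)\ge\Lambda kc_a(A+B).\tag{7}$$

For $c_a\ge2k$ this reads $\Lambda c_a(1-c_a)\le2$, which is true. For $c_a<2k$ it reads

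$$\left(\frac1{c_a}+\frac{3\Lambda c_a}4\right)+\left(\frac1{2k}+\frac{\Lambda k}2\right)\ge\Lambda .$$

The two brackets are at least $\sqrt{3\Lambda}$ and $\sqrt\Lambda$, which is enough for $\Lambda=7.4$. For $\Lambda=8$ and $k\le1/5$ they are at least $\sqrt{24}$ and $3.3$, which is again enough.

Combining (6) and (7) gives $2k(1-\Lambda'/\Lambda)\le O(\kappa)$. This is false when $\kappa$ is small. ∎

### D. Numerical Results

The following values are evaluations of the formulas above. The table uses the parameters of [1], namely $\alpha=10^\circ$, $r=100$, $R_0=1000$ and $V_T=1$. Its two rows refer to different sensor models.

| $n$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| $V_{LB}$, fixed footprint | 15.71 | 7.85 | 5.24 | 3.93 | 3.14 |
| $v_0$, climbing pincer, any $R_0$ | 2.88 | 1.53 | 1.14 | 1.00 | 0.985 |

The value $\cos10^\circ\approx0.985$ is the exact critical ratio for every $n\ge9$. For one camera with $\alpha=0.1^\circ$, Theorems 2 and 4 give $27.7<v_c<32.4$, whereas a vertical climb needs a ratio of about $573$.

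Slow flight costs time and altitude. With $n=2$, $\alpha=45^\circ$ and $v=1$, the pincer closes at $T\approx31.5R_0$, at an altitude of about $15.7R_0$.

## V. Sharpness of the Aperture Threshold

### A. Protocols that Rely Only on the Wavefront

Call an evader *unrestricted* if it may follow any continuous path with $|x(t)|\le t$. The next proof uses two known devices. One is the merging of spherical caps, as in [10]. The other is to follow a distinguished free component, as with havens in graph searching [11]; see [12] for related planar sweeping problems.

**Theorem 5.** *For all $n$ and $\alpha$, the critical speed ratio against unrestricted evaders is exactly $v_0$.*

*Proof.* The proof of Theorem 3 applies to unrestricted evaders. If $n\alpha\ge\pi/2$, Theorem 1 gives the lower bound. Otherwise let $\cos\alpha\le v<v_0$ and put $S=v/\cos\alpha$. At time $t$, divide all lengths by $t$. Evaders then move in the closed unit disk, and $|P_i|\le S\cos\alpha$.

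Lift the unit disk vertically to the upper half of the sphere of radius $S$ about the origin. Its image is a cap $\Gamma$ of angular radius $\beta'=\arcsin(1/S)>n\alpha$.

The part of each footprint in the unit disk lifts into a cap of angular radius $\alpha$. To see this, raise the sweeper until $|P_i|=S\cos\alpha$, and let $\gamma$ be its tilt. The cap $\{X:|X|=S,\ X\cdot P_i\ge|P_i|^2\}$ has angular radius $\alpha$. Its flat base projects to an ellipse centered at $p_i$, with semi-axes $S\sin\alpha$ and $S\sin\alpha\cos\gamma=\rho_i$. This ellipse contains the footprint, and moving upward from the base does not decrease $X\cdot P_i$.

Two intersecting caps lie in a cap whose radius is the sum of theirs. The lifted footprints are therefore covered by disjoint closed caps of radii less than $\beta'$. The rest of $\Gamma$ is path connected: a path can detour along the boundary of a slightly enlarged cap, since a circle meets $\Gamma$ in a connected set. Opposite points of $\partial\Gamma$ are at angular distance $2\beta'$, so the caps meet $\partial\Gamma$ in disjoint closed arcs, each shorter than a half-circle. Thus every open half-circle of $\partial\Gamma$ contains an uncovered point.

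By compactness, some path component of the unobserved part of the disk contains finitely many points that cut the unit circle into arcs shorter than $\pi$. Call it the *main* component. It is unique, because by planarity any other component meets the circle in at most one of these arcs.

These finitely many points, and paths joining them, remain unobserved at nearby times. So $[R_0,T]$ is covered by finitely many relatively open intervals, in each of which one fixed point stays in the main component. At a time common to two intervals, the two points are joined by an unobserved path, which stays unobserved for a short while. An unrestricted evader that waits at these points and runs along these paths is never detected. ∎

### B. Arbitrary Protocols for One or Two Sweepers

We return to evaders of speed at most $1$.

**Theorem 6.** *If $n\le2$ and $2n\alpha<\pi$, then $v_c>\cos\alpha$.*

The proof considers the stage at which half of the wavefront has been cleared. Each end of the cleared half ties down one sweeper, and evaders then pass between the two footprints.

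*Proof.* Choose constants in the following order.

1. Let $g=\frac12\cos2\alpha$ if $n=2$, and $g=\frac12$ if $n=1$. Take $M>1$ with $8C\sqrt{2/M}\le g/2$.
2. Take $\lambda\le1/6$ sufficiently small in terms of $\alpha$, and $M'$ with $8C\sqrt{M/M'}\le\lambda/2$.
3. Take $b$, then $\eta$, then $\varepsilon$, each positive and sufficiently small in terms of all earlier choices.

Put $T_*=3/\eta$ and $\zeta=8C\sqrt\eta+2C\sqrt\varepsilon\lceil\log_2T_*\rceil$. We may assume that $T_*>M'$ and $4\zeta<\lambda b$. Suppose that a protocol succeeds with $v=(1+\varepsilon)\cos\alpha$, and let the sweepers hover once it ends.

*Step 1: the halfway stage.* Let $E(t)$ be the open set of directions in which some evader, undetected through time $t$, has lag less than $\eta t$. It is the whole circle at $t=R_0$ and is eventually empty. Among the times $R_0T_*^j$ there is thus a time $t$ with $|E(t)|\ge\pi>|E(T_*t)|$. Rescale so that this time is $1$, and write $E=E(1)$ and $E'=E(T_*)$.

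By Lemma 1(b), the directions that are $\eta$-exposed during $[1,T_*]$ have measure at most $\zeta$. For every other $\theta\in E$, the corresponding evader can run with heading $\theta$ undetected until $T_*$, so $\theta\in E'$. Hence $|E\setminus E'|\le\zeta$, and

$$|E'\setminus E|<\zeta,\qquad \pi\le|E|<\pi+\zeta .\tag{8}$$

An evader witnessing $\theta\in E$ satisfies $|x(1)-e_\theta|\le\sqrt{2\eta}$, because $|x(1)|\le1$.

*Step 2: the edges of $E$ must be guarded.* For a direction $\chi$, let $I_\chi$ be the arc of length $b$ centered at $\chi$, and put $f(\chi)=|E\cap I_\chi|/b$. The function $f$ is continuous, and $\int f=|E|$. Call $\chi$ *mixed* if $\lambda\le f(\chi)\le1-\lambda$.

Let $\chi$ be mixed. Choose $\theta\in E\cap I_\chi$ that is not $\eta$-exposed during $[1,T_*]$. Let its evader run with heading $\theta$ until time $M$, and then with a heading $\phi\in I_\chi\setminus E$. Its lag in direction $\phi$ is then at most

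$$Mb^2/2+\sqrt{2\eta}\le Mb^2<\eta T_* .$$

The available headings $\phi$ have measure at least $\lambda b$. Those in $E'$ have measure less than $\zeta$ by (8). Those that are $Mb^2$-exposed during $[M',T_*]$ have measure at most $\lambda b/2+\zeta$ by Lemma 1(b). Choose $\phi$ outside both sets.

This evader must be detected by time $T_*$, and that can only happen during $[M,M']$. By Lemma 1(a), the detecting sweeper $i$ satisfies

$$\left|\frac{P_i(s)}{vs}-N_\chi\right|\le\sqrt{2(Mb^2+\varepsilon M')}+b\le3b\sqrt M\qquad(1\le s\le M).\tag{9}$$

We say that sweeper $i$ *guards* $\chi$.

*Step 3: the guards are opposite each other.* Put $\delta=\lambda+b\sqrt M+\zeta$. The implied constants below depend only on $\alpha$. By (9), the directions guarded by one sweeper lie in an arc of length $O(\delta)$. Remove one such arc for each sweeper that guards some direction.

On each remaining component, either $f>1-\lambda$ throughout or $f<\lambda$ throughout. By (8), the components of each type have total length $\pi+O(\delta)$, so both types occur. For $n=1$ there is only one component, which is a contradiction.

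For $n=2$ there is one component of each type, and the two sweepers guard opposite directions up to $O(\delta)$. Rotate the plane so that these directions are $\pm\pi/2+O(\delta)$, with $f<\lambda$ on $[-1,1]$ and $f(\pi)>1-\lambda$. By (9), for $1\le s\le M$ the scaled footprints $D_i(s)/s$ lie within $O(\delta)$ of the disks with centers $(0,\pm\cos^2\alpha)$ and radius $\sin^2\alpha$. These disks are at distance $\cos2\alpha=2g$ from the horizontal axis. The strip $|x_2|\le gs$ is therefore unobserved throughout $[1,M]$.

*Step 4: evaders cross between the guards.* Since $f(\pi)>0$, some undetected evader has $|x_2(1)|\le b+\sqrt{2\eta}\le g$. Let it run from time $1$ with any heading $\phi\in[-g,g]$. It stays in the strip, so it survives until time $M$. Its lag in direction $\phi$ is at most $2<\eta T_*$. Thus $\phi\in E'$ unless $\phi$ is $2$-exposed during $[M,T_*]$, which excludes a set of measure at most $g/2+\zeta$.

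Also $|E\cap[-g,g]|\le\lambda(2g+b)\le g/2$. Hence $|E'\setminus E|\ge g-\zeta>\zeta$, contradicting (8). No protocol succeeds at this speed, so $v_c\ge(1+\varepsilon)\cos\alpha$. ∎

## VI. Conclusions and Future Research Directions

When sweepers may climb without limit, their number and aperture alone determine the critical speed ratio. For a small total aperture it is asymptotic to $\sqrt{\pi/(2n\tan\alpha)}$. Once the apertures add up to $180^\circ$ it equals $\cos\alpha$, and one pincer movement succeeds at every higher speed.

Below the threshold, the exact critical speed against speed-limited evaders remains open. We conjecture that Theorem 6 holds for every $n$. The obstacle to extending its proof is that, for $n\ge3$, sweepers not tied to the wavefront can patrol the gap between the guards. Another direction is a finite ceiling, which would connect these results to the fixed-footprint theory of [1], [2].

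## References

[1] R. M. Francos and A. M. Bruckstein, "Guaranteed evader detection in multi-agent search tasks using pincer trajectories," arXiv:2305.00533, 2023.

[2] R. M. Francos and A. M. Bruckstein, "Search for smart evaders with swarms of sweeping agents," arXiv:2005.01011, 2020.

[3] B. O. Koopman, *Search and Screening*. Pergamon Press, 1980.

[4] T. G. McGee and J. K. Hedrick, "Guaranteed strategies to search for mobile evaders in the plane," *Proc. American Control Conference*, 2006.

[5] K. M. Boergens, "Optimal patrol widths in the infinite-corridor barrier-guarding game," arXiv:2611.26140, 2026.

[6] J. Rubio and U. Ruiz, "Escaping two moving sensing disks: Explicit characteristics and the complete value of a two-pursuer detection game," arXiv:2611.35754, 2026.

[7] A. Bressan, M. Burago, A. Friend and J. Jou, "Blocking strategies for a fire control problem," *Analysis and Applications*, vol. 6, 2008.

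[8] N. Stefas, P. A. Plonski and V. Isler, "Approximation algorithms for tours of orientation-varying view cones," *Int. J. Robotics Research*, vol. 39, no. 4, pp. 389–401, 2020.

[9] S. Dobrev, K. Georgiou, E. Kranakis, D. Krizanc, L. Narayanan, J. Opatrny, D. Pankratov and S. Shende, "Online drone coverage of targets on a line," arXiv:2604.02491, 2026.

[10] Z. Jiang and A. Polyanskii, "Proof of László Fejes Tóth's zone conjecture," *Geometric and Functional Analysis*, vol. 27, 2017.

[11] P. D. Seymour and R. Thomas, "Graph searching and a min-max theorem for tree-width," *J. Combinatorial Theory, Series B*, vol. 58, 1993.

[12] B. Adams, H. Adams and C. Roberts, "Sweeping costs of planar domains," arXiv:1612.03540, 2016.
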